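# Size, Depth and Accuracy of Range-Limited Optical Neural Networks with Noisy Splitters

Claude

*Autonomous unpublished manuscript*

## Abstract

Optical Neural Networks (ONNs) can be made accurate by copying components and averaging, provided that the average reaches the activation function without picking up new noise. We determine what is achievable without this proviso. In our model, every scalar activation function has independent Gaussian noise of fixed positive variance before and after it. It also has a fixed signal range, and leaving that range counts as an error.

For every ReLU network that is not affine on the input cube, we prove that the smallest ONN of depth $L$ that reproduces it with small mean error $\varepsilon$ has
$$(1/\varepsilon)^{\Theta(1+\varepsilon^{-1/L}/L)}$$
components. The constants depend on the target and the hardware, but not on $L$. The lower bound allows arbitrary wiring, weights and bounded activation functions. The matching design uses one sinusoidal activation function. The usual cost of averaging, $\varepsilon^{-2+o(1)}$, is recovered at depth $(1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$, and this depth is necessary for any polynomial cost.

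The main tool is a proof that, within its range, a noisy neuron is statistically close to a random polynomial of low degree. This also implies that ONNs of fixed depth need superpolynomial size to classify parity.

## 1. Introduction

Photonic hardware is a candidate for fast and energy-efficient evaluation of Neural Networks (NNs) [2]. Its signals are analog, so each component adds noise. It is therefore useful to know how much additional hardware a given accuracy requires.

### 1.1. Noise-resistant designs for ONNs

Kosmella, Stabile and Sanders [1] model the noise in an ONN as Additive White Gaussian Noise (AWGN) and propose two designs based on averaging. Their Theorem 1 shows that the tree-like Design A approximates any NN with Lipschitz activation functions arbitrarily well. For one neuron, of the order of $\varepsilon^{-2}$ copies give error $\varepsilon$ at a fixed confidence level. Their Design B combines the copies after each weighted addition and splits the result over copies of the activation function. A related pooling technique is studied in [3], and is tested numerically with noise before the activation function in [4].

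Two physical effects lie outside these guarantees. The first is that splitting adds noise. This noise appears as $\Sigma_{\mathrm{spl}}$ in the analysis of linear networks in [1, Section 4.2], and is later set to zero. The second is that devices have a limited signal range, which [1, Section 2.3] lists as a limitation of the model.

We ask how far the guarantees of [1] can be extended, by any design, when both effects are present.

### 1.2. Lower bounds for noisy networks

Reliable computation with unreliable components goes back to von Neumann [5]. Information contraction gives lower bounds for noisy Boolean circuits [6] and noisy binary NNs [7]. Zlokapa et al. [8] simulate Boolean formulas by noisy neurons with polylogarithmic overhead. These works do not determine the cost of analog accuracy at a prescribed depth.

The closest result that we know of comes from statistics. Building on [9], Cai and Low [10] show that the average absolute value of $n$ bounded Gaussian means can be estimated with error of order $\log\log n/\log n$, and no better. Our theorems give the same rate at depth one, and our use of best polynomial approximation follows theirs. Their problem involves a single layer of noise.

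For deeper networks we borrow the idea of replacing gates by random polynomials, due to Razborov and Smolensky [11, 12] and developed over the reals in [13]. Rational approximation has similarly given polynomial lower bounds for noiseless NNs [14]. The new step here is a random polynomial that reproduces the entire output distribution of an arbitrary noisy neuron.

### 1.3. Summary of results

All results concern the range-limited AWGN model of Section 2. Let $N_L(f,\varepsilon)$ be the least size of an ONN of depth at most $L$ that computes $f$ with mean error $\varepsilon$. For every non-affine ReLU network $f$, Theorems 1 and 2 give, for small $\varepsilon$ and uniformly in $L$,
$$\log N_L(f,\varepsilon)=\Theta\Bigl(\Bigl(1+\frac{\varepsilon^{-1/L}}{L}\Bigr)\log\frac1\varepsilon\Bigr).\tag{1}$$
At fixed depth, the best error with $N$ components is thus of order $(\log\log N/\log N)^L$. This applies already to a single ReLU.

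Theorem 3 shows that $\varepsilon^{-2+o(1)}$ components suffice at depth $(1+o(1))L^*$, where
$$L^*=\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$
By (1), no polynomial in $1/\varepsilon$ suffices at depth $L^*$ or less. Corollary 1 gives a lower bound for classification at constant accuracy.

### 1.4. Outline of the paper

Section 2 defines the model. Section 3 proves the lower bounds, and Section 4 presents and analyzes the designs. Section 5 concludes. Two analytic lemmas are proved in the Appendix.

## 2. Model

### 2.1. Feed-forward range-limited ONNs

Fix a range $R>0$ and noise levels $\sigma_{\mathrm m},\sigma_{\mathrm s},\sigma_{\mathrm a}>0$. The input is $x\in[-1,1]^d$. An ONN of *size* $N$ has components $1,\dots,N$, each of one of two types.

- A *modulator* outputs $y_i=x_{j(i)}+\sigma_{\mathrm m}Z_i$ for some coordinate $j(i)$.
- A *neuron* outputs
$$y_i=\psi_i(u_i+\sigma_{\mathrm s}Z_i)+\sigma_{\mathrm a}Z_i',\qquad u_i=b_i+\sum_{j<i}w_{ij}y_j.\tag{2}$$

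The $Z_i,Z_i'$ are independent standard normal variables. The weights and biases are arbitrary, and each $\psi_i:\mathbb R\to[-R,R]$ is an arbitrary measurable function.

The output $\Psi(x)$ is an affine function of $y_1,\dots,y_N$. The *depth* is the largest number of neurons on a path of nonzero weights. An *overflow* occurs if $|u_i|>R$ for some neuron $i$.

For a target $f:[-1,1]^d\to\mathbb R$, the loss of a run is $1$ in case of overflow and $\min\{1,|\Psi(x)-f(x)|\}$ otherwise. The *mean error* is the supremum over $x$ of the expected loss. We write $N_L(f,\varepsilon)$ for the least size of an ONN with depth at most $L$ and mean error at most $\varepsilon$.

A *ReLU network* is a noiseless feed-forward NN with activation function $\max\{0,t\}$ and a scalar affine output, restricted to $[-1,1]^d$.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on the range, the noise levels and, if there is one, the target. The standard normal density and distribution function are $\varphi$ and $\Phi$.

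### 2.2. Discussion

Equation (2) is the noisy neuron of [1], with independent noise of equal variance in each coordinate. The difference is that we allow no averaging between the noise $\sigma_{\mathrm s}Z_i$ and the activation function. In Design B this noise is the splitter noise.

Our lower bounds also hold, by conditioning, for random weights and biases that are independent of the input and of the $Z_i,Z_i'$. They therefore cover additional weighting and combiner noise, even if it is shared among neurons.

A fixed ratio of noise to range agrees with [1, Section 5.1], where the empirical noise levels are about a tenth of the diameter of the range. Both effects are needed for (1). If $\sigma_{\mathrm s}=0$, averaging computes a ReLU at depth one with $O(\varepsilon^{-2})$ components. The same holds if overflows are free, because one can amplify $u_i$ by $1/\varepsilon$ and stretch $\psi_i$ accordingly.

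**Limitations of the model.** Activation functions have a single argument. This excludes a digital computer that averages many detector readings before applying a nonlinearity. Our designs use large fan-in and fan-out, unrestricted weights, and a noiseless final affine readout. The results are asymptotic, and we have not optimized the constants.

## 3. Results—Lower bound

### 3.1. Limits for all designs

The main result of this section is the following.

**Theorem 1.** *Let $f$ be a ReLU network that is not affine. There are $c,\varepsilon_0>0$ such that for all $\varepsilon<\varepsilon_0$ and $L\ge1$,*
$$N_L(f,\varepsilon)\ge c\,\varepsilon^{-2}\qquad\text{and}\qquad N_L(f,\varepsilon)\ge(1/\varepsilon)^{c(1+\varepsilon^{-1/L}/L)}.$$

It rests on a statement about one neuron.

**Proposition 1 (Noisy neurons are random polynomials).** *There are $c_0>0$ and $k_0\ge2$, depending only on $R/\sigma_{\mathrm s}$ and $R/\sigma_{\mathrm a}$, with the following property. For every measurable $\psi:\mathbb R\to[-R,R]$ and every integer $k\ge k_0$, there is a random real polynomial $P$ of degree at most $k$ such that, in total variation distance,*
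$$d_{\mathrm{TV}}\bigl(P(u),\ \psi(u+\sigma_{\mathrm s}Z)+\sigma_{\mathrm a}Z'\bigr)\le k^{-c_0k}\qquad\text{for all }u\in[-R,R].$$

**Proposition 2 (ONNs are random polynomials).** *For every ONN of size $N$ and depth at most $L$, and every $k\ge k_0$, there is a random polynomial $\mathcal P$ on $\mathbb R^d$ of degree at most $k^L$ with the following property. For each $x$, the value $\mathcal P(x)$ can be coupled with a run of the ONN so that*
$$\mathbb P[\text{no overflow and }\Psi(x)\ne\mathcal P(x)]\le Nk^{-c_0k}.$$

**Corollary 1 (Parity).** *Let $x$ be uniform on $\{-1,1\}^d$. Suppose that, with probability at least $2/3$, an ONN of size $N$ and depth at most $L$ has no overflow and outputs a number of sign $x_1\cdots x_d$. Then*
$$\log(2N)\ge c\,d^{1/(2L)}\,\frac{\log d}{L},$$
*where $c$ depends on neither $d$ nor $L$.*

By comparison, one hidden layer of $d$ ReLUs computes parity by interpolation in $x_1+\dots+x_d$. With noiseless splitters, averaging implements that network with polynomially many components.

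### 3.2. Idea behind the lower bound

The mean output of a neuron is a Gaussian convolution, and is therefore close to a polynomial in $u$. This suffices for one layer. Later layers, however, receive the realized outputs, and they can share and amplify the fluctuations. We therefore reproduce the whole distribution. Errors in total variation then simply add up, whatever the weights are.

A natural random function with the right distribution at every $u$ is a random quantile of the output. We can only show that it is holomorphic in a narrow strip, while Proposition 1 needs a large disc.

We close this gap in two stages. We first set aside a small mixture component that hardly depends on $u$, and replace the quantiles of the remainder by entire functions. We then correct the resulting error inside the small component. Unused Gaussian noise makes this error tiny even for complex $u$, so the corrected component has holomorphic quantiles in a large disc.

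### 3.3. Proof of Proposition 1

Rescale the input and the output so that $\sigma_{\mathrm s}^2=\sigma_{\mathrm a}^2=3$. Let $\kappa\ge1$ bound both rescaled ranges. The neuron then has the law of
$$\psi(u+Z_1+Z_2+Z_3)+Z_1'+Z_2'+Z_3',\qquad |u|\le\kappa,\quad|\psi|\le\kappa.$$
In this proof, constants depend only on $\kappa$.

A *randomized activation* $\chi$ is a Markov kernel from $\mathbb R$ to $[-\kappa,\kappa]$, and $\chi(v)$ denotes a sample from it. The following lemmas are proved in the Appendix.

**Lemma 1.** *For a randomized activation $\chi$ and $\omega,v\in\mathbb R$, let $Q_\omega(v)$ be the $\Phi(\omega)$-quantile of $\chi(v+Z)+Z'$. Then $|Q_\omega-\omega|\le\kappa$ on $\mathbb R$. Moreover, $Q_\omega$ extends holomorphically to the strip $|\operatorname{Im}v|<c(1+|\omega|)^{-1/2}$, where $|Q_\omega-\omega|\le\kappa+1$.*

**Lemma 2.** *Let $0<w\le1$. Let $g$ be holomorphic near the strip $|\operatorname{Im}v|\le w$, bounded by $M$ on it, and real on $\mathbb R$. For every $B>0$ there is an entire function $\tilde g$, real on $\mathbb R$, with*
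$$|\tilde g-g|\le 2Me^{-Bw}/w\ \text{ on }\mathbb R,\qquad|\tilde g(v)|\le MB\,e^{B|\operatorname{Im}v|+|\operatorname{Im}v|^2}\ \text{ on }\mathbb C.$$

Let $k$ be large, and put
$$\rho=(k\log k)^{1/20},\qquad V=\rho^6,\qquad Y=\rho^{10},\qquad B=\rho^{18}.$$
It suffices to reach total variation distance $e^{-c\rho^{20}}$.

#### 3.3.1. Setting aside a component

Let $\lambda=\varphi(V+1)$, so that $\lambda\ge e^{-\rho^{12}}$. Let $X_0$ be the value of $\psi$ at a uniform point of $[0,1]$.

For $|v|\le V$, the density of $v+Z_1$ is at least $\lambda$ on $[0,1]$. Hence there are randomized activations $\chi_1,\chi_2$ with
$$\operatorname{Law}\psi(v+Z_1)=(1-\lambda)\operatorname{Law}\chi_1(v)+\lambda\operatorname{Law}\chi_2(v),$$
such that $\chi_2(v)$ has the law of $X_0$ whenever $|v|\le V$. For $|v|>V$ we give both the law of $\psi(v+Z_1)$. Define
$$G_j(u,y)=\mathbb P[\chi_j(u+Z_2+Z_3)+Z_1'+Z_2'\le y].$$
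Then $G=(1-\lambda)G_1+\lambda G_2$ is the distribution function of the neuron before $Z_3'$ is added.

#### 3.3.2. Approximating the main component

Apply Lemma 1 to $\chi_1$. For $|\omega|\le Y$, apply Lemma 2 to $Q_\omega-\omega$ with $w=c\rho^{-5}$, and add $\omega$ back. This gives an entire function $\tilde Q_\omega$ with
$$|\tilde Q_\omega-Q_\omega|\le e^{-c\rho^{13}}\ \text{ on }\mathbb R,\qquad|\tilde Q_\omega(v)|\le e^{2\rho^{19}}\ \text{ for }|\operatorname{Im}v|\le\rho.\tag{3}$$
For $|\omega|>Y$, set $\tilde Q_\omega=Q_\omega$ on $\mathbb R$.

Now let $\omega$ be an independent standard normal variable. A Gaussian change of measure gives
$$G_1(u,y)=\mathbb E\,\Phi\bigl(y-Q_\omega(u+Z_3)\bigr)=\mathbb E\bigl[e^{uZ_3-u^2/2}\,\Phi\bigl(y-Q_\omega(Z_3)\bigr)\bigr].\tag{4}$$
Define $\tilde G_1$ by the same formula with $\tilde Q_\omega$. It is the distribution function of $\tilde Q_\omega(u+Z_3)+Z_2'$. Since $\Phi$ is bounded on horizontal strips, (4) extends $G_1$ and $\tilde G_1$ to entire functions of $(u,y)$.

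#### 3.3.3. Bounding the residual

Define
$$H=G_2+\frac{1-\lambda}{\lambda}(G_1-\tilde G_1),\qquad\text{so that}\qquad G=(1-\lambda)\tilde G_1+\lambda H.\tag{5}$$
Let $\varphi_2,\Phi_2$ be the density and distribution function of $\mathrm{Normal}(0,2)$. Put $H_0(y)=\mathbb E\,\Phi_2(y-X_0)$ and $h_0=H_0'$. We claim that for real $t$ and complex $u,y$,
$$|H(u,y)-H_0(y)|\le e^{-c\rho^{12}}h_0(t)\qquad\text{if }|t|\le Y,\ |u|\le\rho,\ |y-t|\le1.\tag{6}$$

We use the following elementary fact. If a real argument in $[-2Y,2Y]$ is shifted by a complex number of modulus at most $\kappa+2$, then $|\varphi|$ and $|\varphi_2|$ change by a factor between $e^{-CY}$ and $e^{CY}$. In particular, $\varphi_2(t)\le e^{CY}h_0(t)$.

Consider first $G_1-\tilde G_1$. Only $|\omega|\le Y$ contributes, and there (3) gives
$$\bigl|\Phi(y-Q_\omega(Z_3))-\Phi(y-\tilde Q_\omega(Z_3))\bigr|\le e^{-c\rho^{13}+CY}\varphi(t-\omega).$$
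Also $\mathbb E|e^{uZ_3-u^2/2}|\le e^{\rho^2/2}$ and $\mathbb E\,\varphi(t-\omega)=\varphi_2(t)$. Hence $|G_1-\tilde G_1|\le e^{-c\rho^{13}}h_0(t)$. A bound of the same form holds after division by $\lambda\ge e^{-\rho^{12}}$.

Next, $G_2$ is entire, and the choice of $\chi_2$ gives
$$G_2(u,y)-H_0(y)=\int_{|v|>V}\varphi_2(v-u)\,\mathbb E\bigl[\Phi_2(y-\chi_2(v))-\Phi_2(y-X_0)\bigr]\,dv.$$
The expectation has modulus at most $e^{CY}h_0(t)$, while
$$\int_{|v|>V}|\varphi_2(v-u)|\,dv\le2e^{\rho^2/4-(V-\rho)^2/4}\le e^{-c\rho^{12}}.$$
Since $Y=\rho^{10}$, this proves (6).

#### 3.3.4. Realizing the residual

Choose $r=c/Y\le1$ so small that $|h_0(y)-h_0(t)|\le h_0(t)/2$ whenever $t\in[-Y,Y]$ and $|y-t|\le r$. This is possible because $\varphi_2(y-X_0)/\varphi_2(t-X_0)=e^{O(Yr)}$. For $|u|\le\rho$ and $|y-t|=r$, (6) then gives
$$\bigl|H(u,y)-H_0(t)-h_0(t)(y-t)\bigr|\le\bigl(r/2+e^{-c\rho^{12}}\bigr)h_0(t)<r\,h_0(t).$$
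By Rouché's theorem, the equation $H(u,y)=H_0(t)$ has exactly one solution $y=\xi_t(u)$ with $|y-t|<r$. This zero is simple, so $\xi_t$ is holomorphic in $|u|<\rho$. By uniqueness and conjugation, $\xi_t(u)$ is real for real $u$.

Fix $u\in[-\kappa,\kappa]$. By (6) and Cauchy's estimate, $H(u,\cdot)$ is strictly increasing on $[-Y,Y]$. Hence $t\mapsto\xi_t(u)$ maps $[-Y+1,Y-1]$ increasingly onto an interval that contains $I=[-Y+2,Y-2]$. If $\tau$ has density $h_0$, then for every $[y,y']\subset I$,
$$\mathbb P\bigl[|\tau|\le Y-1,\ \xi_\tau(u)\in[y,y']\bigr]=H(u,y')-H(u,y).\tag{7}$$

Define a random function $\Gamma$ as follows.

- With probability $1-\lambda$, let $\Gamma(u)=\tilde Q_\omega(u+Z_3)+Z_2'$.
- With probability $\lambda$, let $\Gamma=\xi_\tau$ if $|\tau|\le Y-1$, and $\Gamma=0$ otherwise.

By (5) and (7), the law of $\Gamma(u)$ gives every Borel subset of $I$ at least the mass that $G(u,\cdot)$ gives it. The total variation distance between the two is therefore at most the mass of $G(u,\cdot)$ outside $I$. This is at most $e^{-cY^2}=e^{-c\rho^{20}}$.

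Outside an event of probability $e^{-c\rho^{20}}$, we have $|\omega|,|Z_2'|\le Y$. Then $\Gamma$ is holomorphic in $|u|<\rho$, and by (3) it is bounded there by $2e^{2\rho^{19}}$. Its Taylor polynomial $\Gamma_k$ of degree $k$ at $0$ is real and satisfies
$$|\Gamma(u)-\Gamma_k(u)|\le4e^{2\rho^{19}}(\kappa/\rho)^{k+1}\le e^{-c\rho^{20}}\qquad\text{for }|u|\le\kappa.$$
On the exceptional event, set $\Gamma_k=0$.

Finally, let $P=\Gamma_k+Z_3'$. Two normal laws of variance one are at total variation distance at most the difference of their means. Hence $P(u)$ is within $e^{-c\rho^{20}}$ of $\Gamma(u)+Z_3'$ in total variation, and the latter is within $e^{-c\rho^{20}}$ of the neuron. $\square$

### 3.4. Proof of Proposition 2

Keep the modulators, and replace each neuron by an independent random polynomial from Proposition 1. Once all randomness is fixed, the output is a polynomial $\mathcal P$ in $x$ of degree at most $k^L$.

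For a given $x$, couple the two networks component by component, with the same modulation noise. Whenever all earlier outputs agree, use a maximal coupling for neuron $i$. The probability that the first disagreement occurs at $i$ while $|u_i|\le R$ is at most $k^{-c_0k}$. Summing over $i$ proves the claim. $\square$

### 3.5. Proof of Theorem 1

Consider an ONN of size $N$, depth at most $L$ and mean error at most $\varepsilon$.

*The first bound.* The function $f$ has nonzero slope along some segment. For small $\varepsilon$, there are therefore inputs $x,x'$ with $|f(x)-f(x')|=20\varepsilon$ and $\|x-x'\|_\infty\le C\varepsilon$. By Markov's inequality, each output is less than $10\varepsilon$ from its target with probability at least $9/10$. The two output laws are thus at total variation distance at least $4/5$.

The input enters only through the modulators. Their joint laws under $x$ and $x'$ are at distance at most $C\varepsilon\sqrt N$. Hence $N\ge c\varepsilon^{-2}$.

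*The second bound.* Since $f$ is continuous and piecewise affine but not affine, it has a kink along some segment. That is, there is an affine map $x(\cdot):[-1,1]\to[-1,1]^d$ with
$$g(t):=f(x(t))=a|t|+a't+a'',\qquad a\ne0.$$
Let $E_D$ be the uniform distance from $g$ to the polynomials of degree at most $D$. Bernstein [15] proved that this distance is at least $c/D$ for the function $|t|$ and all $D\ge1$. Thus $E_D\ge c/D$.

By Chebyshev's alternation theorem [16], the error of the best approximation takes the values $\pm E_D$ alternately at $D+2$ points $t_j$. The divided difference on these points has coefficients of alternating sign and annihilates polynomials of degree at most $D$. Normalizing it gives weights $\pi_j\ge0$ with sum one such that
$$\sum_j\pi_j\,|q(t_j)-g(t_j)|\ge E_D\qquad\text{whenever }\deg q\le D.\tag{8}$$

Let $k\ge k_0$ be minimal with $Nk^{-c_0k}\le\varepsilon$, so that $k\log k\le C\log(N/\varepsilon)$. Take $\mathcal P$ from Proposition 2, and put $D=k^L$ and $e_j=|\mathcal P(x(t_j))-g(t_j)|$. Then $\mathbb E\min\{1,e_j\}\le2\varepsilon$ for each $j$. Moreover, every realization satisfies
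$$\sum_j(\pi_j+E_D)\min\{1,e_j\}\ge E_D.$$
This follows from (8) if all $e_j\le1$, and is immediate otherwise. Taking expectations and dividing by $2\varepsilon E_D$ yields
$$\frac1{2\varepsilon}\le\frac1{E_D}+D+2\le Ck^L.$$

With $s=\varepsilon^{-1/L}$ we obtain $s\le Ck$, where $C$ does not depend on $L$. Therefore
$$\frac{\varepsilon^{-1/L}}{L}\log\frac1\varepsilon=s\log s\le Ck\log k\le C\log\frac N\varepsilon.$$
The first bound gives $N\ge1/\varepsilon$ for small $\varepsilon$, which completes the proof. $\square$

### 3.6. Proof of Corollary 1

Let $k\ge k_0$ be minimal with $Nk^{-c_0k}\le1/15$, so that $k\log k\le C\log(2N)$. By Proposition 2 and averaging, some polynomial of degree at most $D=k^L$ has the sign of parity on at least $3/5$ of $\{-1,1\}^d$.

Aspnes, Beigel, Furst and Rudich [13] proved that a polynomial of degree at most $D<d$ fails to have this sign on at least $\sum_{i\le(d-D-1)/2}\binom di$ points. This is a fraction of at least $1/2-CD/\sqrt d$. Hence $k^L\ge c\sqrt d$, and we conclude as above with $s=d^{1/(2L)}$. $\square$

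## 4. Results—Designs C and D

### 4.1. Reducing noise in range-limited ONNs

All neurons in this section use the activation function $\psi(v)=R\sin(v/R)$. The designs are assembled from *blocks*. A block is one layer of neurons whose preactivations are affine functions of a common signal $u$. Its output is a linear combination of the neuron outputs, which can be absorbed into later weights.

**Lemma 3 (Blocks).** *Let $k\ge2$ and $0<\eta\le1/2$. Let $p$ be a real polynomial of degree at most $k$ whose coefficients have absolute sum at most $3^k$. There is a block of at most*
$$\eta^{-2}\bigl(k+\log(1/\eta)\bigr)^{Ck}$$
*neurons such that, for every $|u|\le3$, it has no overflow and its output is within $\eta$ of $p(u)$ with probability at least $1-\eta$.*

We call $\eta$ the *tolerance* of the block. Design C uses blocks to compute Chebyshev polynomials of high degree, and gives the upper bound in (1).

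**Theorem 2 (Design C).** *Let $f:[-1,1]^d\to\mathbb R$ be Lipschitz continuous. There are $C,\varepsilon_0>0$ such that for all $\varepsilon<\varepsilon_0$ and $L\ge1$,*
$$N_L(f,\varepsilon)\le(1/\varepsilon)^{C(1+\varepsilon^{-1/L}/L)}.$$

Design D uses blocks to determine on which side of each kink the input lies.

**Theorem 3 (Design D).** *Let $f$ be a ReLU network. As $\varepsilon\to0$, there are ONNs with mean error at most $\varepsilon$, depth $(1+o(1))L^*$ and size at most $\varepsilon^{-2-o(1)}$.*

### 4.2. Proof of Lemma 3

Put $n=5k+\lceil\log_2(2/\eta)\rceil$ and $z=\sin(u/(6n))$, so that $|z|\le1/(2n)$. The Taylor coefficients of $\arcsin$ are nonnegative with sum $\pi/2$. Hence
$$p(u)=p(6n\arcsin z)=\sum_{j\ge0}a_jz^j,\qquad\sum_j|a_j|\le A:=(30n)^k.$$
Dropping the terms with $j>n$ changes the sum by at most $A(2n)^{-n}\le(2n)^{5k-n}\le\eta/2$.

The function $\sin^j\theta$ is a combination of $\sin l\theta$ and $\cos l\theta$, for $0\le l\le j$, whose coefficients have absolute sum one. Each of these is a combination of $\sin(l\theta\pm\frac12)$ with bounded coefficients. The truncated sum therefore equals
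$$\sum_{l=0}^n\sum_\pm\gamma_{l,\pm}\sin\Bigl(\frac{lu}{6n}\pm\frac12\Bigr),\qquad\sum|\gamma_{l,\pm}|\le CA.$$

For each term, take $m$ neurons with preactivation $R(lu/(6n)\pm\frac12)$, which lies in $[-R,R]$. Their mean output is the required sine multiplied by the constant $Re^{-\sigma_{\mathrm s}^2/(2R^2)}$. Average the copies, divide by this constant, and combine the results with the coefficients $\gamma_{l,\pm}$.

Each output is a bounded variable plus an independent Gaussian. By Hoeffding's inequality [17, Theorem 2.6.3], the result deviates from its mean by more than $\eta/2$ with probability at most $2\exp(-cm\eta^2/A^2)$. Thus $m=\lceil CA^2\eta^{-2}\log(2/\eta)\rceil$ suffices, and the total $2(n+1)m$ satisfies the stated bound. $\square$

### 4.3. Analysis of Design C

We prove Theorem 2. Let $T_j$ be the Chebyshev polynomial of degree $j$. Its three-term recurrence shows that its coefficients have absolute sum at most $3^j$.

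#### 4.3.1. Reduction to Chebyshev polynomials

Extend $f$ to a Lipschitz function that is $2\pi$-periodic in each variable. Jackson's theorem [16], applied in each variable, gives a trigonometric polynomial of coordinate degree $M$ within $C/M$ of $f$. Choose $M=\lceil C/\varepsilon\rceil\ge1/\varepsilon$ so that this error is at most $\varepsilon/4$, and put $D=6dM$.

The trigonometric polynomial has at most $D^d$ terms of the form $a_\nu\cos(dMt_\nu+\phi_\nu)$, where
$$|a_\nu|\le C,\qquad t_\nu=\frac{\langle\nu,x\rangle}{dM}\in[-1,1],\qquad\nu\in\{-M,\dots,M\}^d.$$
Replace each cosine by its Taylor polynomial of degree $D$ in $t_\nu$. The remainder is at most $(dM)^{D+1}/(D+1)!\le2^{-D}$. Each Taylor polynomial is bounded by $2$ on $[-1,1]$, so its Chebyshev coefficients are bounded by $4$. For small $\varepsilon$ we obtain
$$\Bigl|f(x)-\sum_\nu\sum_{j=0}^Da_{\nu,j}T_j(t_\nu)\Bigr|\le\frac\varepsilon2,\qquad|a_{\nu,j}|\le C.\tag{9}$$

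#### 4.3.2. Construction

Put
$$L'=\min\{L,\lfloor\log_2D\rfloor\},\qquad k=\lceil D^{1/L'}\rceil,\qquad h=D^{-d-15}.$$
Then $2\le k\le D$ and $D\le k^{L'}\le D^2$.

Average $Ch^{-2}\log(2/h)$ modulators per coordinate. With probability at least $1-dh$, this gives every $t_\nu$ to within $h$. For each $\nu$, apply Algorithm 1 to the resulting estimate $\hat t$ of $t=t_\nu$. There, $S_q$ is the antiderivative of $T_q$ with $S_q(0)=0$, and all blocks have tolerance $h^2$.

> **Algorithm 1: estimating $T_0(t),\dots,T_D(t)$ in $L'$ layers**
>
> Start with $K=1$, $\hat T_0=1$ and $\hat T_1=\hat t$. Repeat $L'$ times:
>
> 1. For all $0\le q<k$ and $0\le r\le K$, estimate the product $T_{qK}T_r$ by using two blocks to evaluate
> $$\frac{S_q(\hat T_K+h\hat T_r)-S_q(\hat T_K)}{h}.$$
> 2. The products with $q=0$ estimate $T_0,\dots,T_K$. For $q=1,\dots,k-1$, form further estimates as linear combinations, using
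> $$T_{qK+r}=2\,T_{qK}T_r-T_{(q-1)K+(K-r)}.$$
> 3. Replace $K$ by $kK$.

The output of Design C is the sum in (9), evaluated with these estimates.

#### 4.3.3. Error and size

Suppose that before a round all estimates have error at most $e$, where $h\le e\le k^{-2}/3$. The inputs of the blocks then lie in $[-1-k^{-2},1+k^{-2}]$, so there is no overflow. On this interval $|T_q|\le\cosh\sqrt2\le3$, and Markov's inequality for polynomials [16] gives $|T_q'|\le3k^2$.

The quotient in Step 1 equals
$$\hat T_r\int_0^1T_q(\hat T_K+sh\hat T_r)\,ds.$$
Since $T_q\circ T_K=T_{qK}$, it is within $3e+9k^2e$ of $T_{qK}(t)T_r(t)$. If both blocks meet their tolerance, they add at most $2h$. Each product thus has error at most $11k^2e$.

In Step 2, each estimate is a combination of products whose coefficients have absolute sum at most $2k$. One round therefore multiplies the error bound by $22k^3$. Starting from $h$, the bound never exceeds
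$$(22k^3)^{L'}h\le D^{11}h=D^{-d-4}\le k^{-2}/3,$$
so the argument applies in every round. The resulting error in the sum (9) is at most $CD^{-3}\le\varepsilon/4$.

There are at most $8D^{d+2}$ blocks. Apply Lemma 3 to each, conditionally on the earlier layers. The probability that a modulator average or a block misses its tolerance is then at most $dh+8D^{d+2}h^2\le\varepsilon/4$. Together with (9), the mean error is at most $\varepsilon$.

By Lemma 3, the size satisfies
$$\log N\le C\bigl(\log D+k\log(k+\log D)\bigr)\le C(\log D+k\log k).$$
If $L'=L$, then $k\le C\varepsilon^{-1/L}$. Otherwise $k\le4$. In both cases Theorem 2 follows. $\square$

### 4.4. Analysis of Design D

We prove Theorem 3. Put $\mu=\log(1/\varepsilon)$ and $\eta=\varepsilon/\mu^2$. Average $C\eta^{-2}\log(2/\eta)$ modulators per coordinate to obtain $\hat x$ with $\|\hat x-x\|_\infty\le\eta$, except with probability $d\eta$.

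We will use $O(\mu)$ blocks of tolerance $\eta$. The probability that any tolerance is missed is then $o(\varepsilon)$, and we assume below that none is.

#### 4.4.1. Computing a sign

Let $t$ be an affine function with $|t|\le1/2$ on the cube. Choose an odd integer $n\sim\mu/(\log\mu)^2$, and define the odd polynomial
$$g(s)=\frac1{4n}\int_0^s\Bigl(\frac{T_n(v)}v\Bigr)^2dv.$$
Lemma 3 applies to $g$ with $k=2n$.

On $[-1,1]$ we have $|T_n(v)|=|\sin(n\arcsin v)|$. This is at most $\min\{n|v|,1\}$, and it is at least $2n|v|/\pi$ for $|v|\le1/n$. Consequently,
$$\tfrac1{10}\min\{ns,1\}\le g(s)\le\tfrac12\qquad\text{for }0\le s\le1.$$

Pass $s_0=t(\hat x)$ through a chain of blocks for $g$. All values $s_j$ stay in $[-1,1]$. If $t(x)\ge2\eta$, then by induction $s_j\ge\eta$ and $s_{j+1}\ge\min\{ns_j,1\}/20$. The value is therefore at least $1/20$ after
$$\Bigl\lceil\frac{\log(1/\eta)}{\log(n/20)}\Bigr\rceil=(1+o(1))L^*$$
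layers.

Continue with blocks for the classical Newton–Schulz map $g_0(s)=(3s-s^3)/2$. Since $|g_0|\le1$ on $[-2,2]$, all values stay in $[-1-\eta,1+\eta]$. On $[1/20,7/8]$ we have $g_0(s)-s\ge c$, so the value reaches $7/8$ after $O(1)$ layers. From then on, the identity $1-g_0(s)=(1-s)^2(2+s)/2$ gives
$$|1-s_{j+1}|\le\max\{4|1-s_j|^2,\,2\eta\}.$$
After $O(\log\mu)$ further layers, the value is within $2\eta$ of $1$.

The case $t(x)\le-2\eta$ is symmetric. The chain thus outputs a number $\hat s$ within $2\eta$ of some $\bar s\in[-1,1]$, where $\bar s=\operatorname{sign}t(x)$ whenever $|t(x)|\ge2\eta$.

#### 4.4.2. Combining the signs

Evaluate $f$ one ReLU at a time, deciding for each whether it is on or off. Given the earlier decisions, the next preactivation is affine in $x$. This describes $f$ by a finite binary tree with affine tests $t_1,\dots,t_J$ and affine functions at the leaves. Scale the tests so that $|t_i|\le1/2$ on the cube.

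Suppose that a path takes the wrong branch only at tests with $|t_i(x)|<2\eta$. Its leaf value is then the output of the network with each ReLU perturbed by at most $C\eta$. This value is within $C\eta$ of $f(x)$.

Let $\Pi(x,s)$ be the expected leaf value when test $i$ takes its positive branch with probability $(1+s_i)/2$. This is a polynomial that does not depend on $\varepsilon$. Compute $\hat s_1,\dots,\hat s_J$ in parallel as in Section 4.4.1. The preceding paragraph gives $|\Pi(x,\bar s)-f(x)|\le C\eta$, and hence $|\Pi(\hat x,\hat s)-f(x)|\le C\eta$.

By polarization, $\Pi$ is a linear combination of powers of affine functions. We scale these functions to be bounded by $3$ on $[-2,2]^{d+J}$. One more layer of $O(1)$ blocks then evaluates $\Pi(\hat x,\hat s)$ to within $C\eta$.

The mean error is $o(\varepsilon)$, and the depth is $(1+o(1))L^*$. By Lemma 3, the size is at most
$$\eta^{-2}\mu^{Cn}=\varepsilon^{-2}e^{O(\mu/\log\mu)}=\varepsilon^{-2-o(1)}.\qquad\square$$

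## 5. Discussion & Conclusion

The approximation property established in [1] survives noisy splitters and a limited range, in the sense of mean error. Its cost changes considerably. At fixed depth $L$, a single ReLU requires $\exp(\Theta(\varepsilon^{-1/L}\log(1/\varepsilon)))$ components. Within our model, no retraining, rewiring or change of activation function avoids this.

Depth removes the obstruction at a sharp threshold. For a non-affine ReLU network and $L\le L^*$, we have $\varepsilon^{-1/L}/L\ge\log\log(1/\varepsilon)$, so Theorem 1 rules out polynomial size. At depth $(1+o(1))L^*$, Design D comes within a factor $\varepsilon^{-o(1)}$ of the bound $c\varepsilon^{-2}$ that modulation noise imposes at every depth.

Theorem 1 uses the kink of the ReLU. It does not apply to smooth targets such as $\tanh$ networks, although Proposition 2 still constrains every ONN that implements them. Nor does it contradict the gains from a few copies reported in [1, 4]. A natural next step is to determine how the constants in (1) depend on $R/\sigma_{\mathrm s}$ and $R/\sigma_{\mathrm a}$, which would show at what accuracy added depth becomes cheaper than added copies.

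## References

[1] G. Kosmella, R. Stabile, J. Sanders, Noise-resilient designs for optical neural networks, arXiv:2308.06182 (2023).

[2] B. J. Shastri et al., Photonics for artificial intelligence and neuromorphic computing, Nature Photonics 15 (2021) 102–114.

[3] N. Semenova, D. Brunner, Noise mitigation strategies in physical feedforward neural networks, arXiv:2204.09461 (2022).

[4] D. A. Maksimov, V. M. Moskvitin, N. Semenova, Internal noise in deep neural networks: interplay of depth, neuron number, and noise injection step, arXiv:2604.08117 (2026).

[5] J. von Neumann, Probabilistic logics and the synthesis of reliable organisms from unreliable components, in: Automata Studies, Princeton University Press, 1956.

[6] W. S. Evans, L. J. Schulman, Signal propagation and noisy circuits, IEEE Transactions on Information Theory 45 (1999) 2367–2373.

[7] C. Zhou, Q. Zhuang, M. Mattina, P. N. Whatmough, Information contraction in noisy binary neural networks and its implications, arXiv:2101.11750 (2021).

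[8] A. Zlokapa, A. K. Tan, J. M. Martyn, I. R. Fiete, M. Tegmark, I. L. Chuang, Fault-tolerant neural networks from biological error correction codes, arXiv:2202.12887 (2022).

[9] O. Lepski, A. Nemirovski, V. Spokoiny, On estimation of the $L_r$ norm of a regression function, Probability Theory and Related Fields 113 (1999) 221–253.

[10] T. T. Cai, M. G. Low, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, Annals of Statistics 39 (2011) 1012–1041.

[11] A. A. Razborov, Lower bounds on the size of bounded depth circuits over a complete basis with logical addition, Mathematical Notes 41 (1987) 333–338.

[12] R. Smolensky, Algebraic methods in the theory of lower bounds for Boolean circuit complexity, in: Proceedings of STOC, 1987, 77–82.

[13] J. Aspnes, R. Beigel, M. Furst, S. Rudich, The expressive power of voting polynomials, Combinatorica 14 (1994) 135–148.

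[14] K.-Y. Siu, V. Roychowdhury, T. Kailath, Computing with almost optimal size neural networks, in: Advances in Neural Information Processing Systems 5, 1992.

[15] S. Bernstein, Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés, Acta Mathematica 37 (1914) 1–57.

[16] R. A. DeVore, G. G. Lorentz, Constructive Approximation, Springer, 1993.

[17] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.

## Appendix

### A.1. Proof of Lemma 1

Let $F(v,\cdot)$ be the distribution function of $\chi(v+Z)+Z'$. It is continuous and strictly increasing, and $\Phi(y-\kappa)\le F(v,y)\le\Phi(y+\kappa)$. This gives $|Q_\omega-\omega|\le\kappa$ on $\mathbb R$.

Fix a real $v$, and put $y=Q_\omega(v)$, $\theta=1+|y|$ and $X=\chi(v+Z)$. With $\Lambda=e^{\alpha Z-\alpha^2/2}$, the formula
$$F(v+\alpha,y+\beta)=\mathbb E[\Lambda\,\Phi(y+\beta-X)]$$
extends $F$ to an entire function. Put $a=\sqrt\theta\,|\alpha|$ and $b=\theta|\beta|$, and assume that $a,b\le1$.

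Let $p=\mathbb E\,\varphi(y-X)$, and let $\mathbb E_*$ denote expectation under the measure with density $\varphi(y-X)/p$. This density is at most $e^{C\theta}$. By Jensen's inequality,
$$\mathbb E_*e^{Z^2/(4\theta)}\le\bigl(e^{C\theta}\,\mathbb E\,e^{Z^2/4}\bigr)^{1/\theta}\le C.$$
With $\zeta=1+|Z|/\sqrt\theta$ we have $|\Lambda-1|\le a\zeta e^\zeta$. Therefore
$$\mathbb E_*|\Lambda-1|\le Ca.\tag{10}$$

Write $F(v+\alpha,y+\beta)-F(v,y)$ as
$$\mathbb E[(\Lambda-1)\Phi(y-X)]+\mathbb E\bigl[\Lambda\bigl(\Phi(y+\beta-X)-\Phi(y-X)\bigr)\bigr].$$

Consider the first term. If $y\le0$, the Gaussian tail bound and $|X|\le\kappa$ give $\Phi(y-X)\le C\varphi(y-X)/\theta$. If $y>0$, the same bound holds for $1-\Phi(y-X)$, and we may replace $\Phi$ by $\Phi-1$ because $\mathbb E\Lambda=1$. By (10), the first term has modulus at most $Cpa/\theta$ in both cases.

For the second term, note that
$$\Phi(y+\beta-X)-\Phi(y-X)=\beta\,\varphi(y-X)\int_0^1e^{-s\beta(y-X)-s^2\beta^2/2}\,ds.$$
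The integral is $1+O(b)$, so by (10) the second term is $p\beta(1+O(a+b))$. Altogether,
$$\Bigl|\frac\theta p\bigl(F(v+\alpha,y+\beta)-F(v,y)\bigr)-\theta\beta\Bigr|\le C(a+b^2).$$

Choose constants $a_0,b_0\in(0,1]$ with $C(a_0+b_0^2)<b_0$. By Rouché's theorem, for $|\alpha|<a_0/\sqrt\theta$ the equation $F(v+\alpha,y+\beta)=F(v,y)$ has exactly one solution $\beta(\alpha)$ with $|\beta|<b_0/\theta$. This zero is simple, so it is holomorphic in $\alpha$. For real $\alpha$ it is real, and then $y+\beta(\alpha)=Q_\omega(v+\alpha)$.

The extensions around different real points $v$ agree on overlaps by the identity theorem. Since $\theta\le1+\kappa+|\omega|$ and $|\beta|\le1$, the lemma follows. $\square$

### A.2. Proof of Lemma 2

We convolve with the standard Gaussian-windowed sinc kernel:
$$\tilde g(v)=\int_{\mathbb R}g(t)\,\mathcal K(v-t)\,dt,\qquad\mathcal K(z)=e^{-z^2}\,\frac{\sin Bz}{\pi z}.$$
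This function is entire and real on $\mathbb R$. The growth bound follows from $|\sin(Bz)/z|\le Be^{B|\operatorname{Im}z|}$.

For real $v$, Cauchy's theorem gives
$$\tilde g(v)=\int_{\mathbb R-iw}g(v-z)\,e^{-z^2}\,\frac{e^{iBz}-e^{-iBz}}{2\pi iz}\,dz.$$
Move the part containing $e^{iBz}$ to the line $\mathbb R+iw$. The pole at zero contributes $g(v)$. Each of the two remaining integrals has modulus at most $Me^{w^2-Bw}/(2\sqrt\pi\,w)$. Since $w\le1$, their sum is at most $2Me^{-Bw}/w$. $\square$
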